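# How Much Does the Margin Perceptron Unlearn?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Margin Perceptron with Unlearning (MPU) attains a relative accuracy $\epsilon$ within $O(\epsilon^{-2})$ updates in any order of presentation, yet only $O(\epsilon^{-1})$ learning steps survive in its solution. We determine how much work can really be cancelled. On $N\ge3$ patterns, with the gap parameter used in practice, the worst-case number of updates is $\Theta(\epsilon^{-(2-2^{3-N})})$. The exponent is thus $1,3/2,7/4,15/8,\dots$ for $N=3,4,5,6,\dots$, for both the hard and the 1-norm soft margin. The lower bound already holds in the plane. The upper bound follows from a sharp estimate, free of condition numbers, of the length of coordinate descent paths on convex quadratics.

## 1. Introduction

Perceptron-like large margin classifiers typically come with a bound of order $\epsilon^{-2}$ on the number of updates needed to reach a fraction $1-\epsilon$ of the maximum margin (Gentile, 2001; Li & Long, 2002). The MPU algorithm of Panagiotakopoulos & Tsampouka (2010) has a bound of the same order, but with an unusual feature. Its $t^+$ learning steps add a pattern to the weight vector and its $t^-$ unlearning steps subtract one. The final difference $t^+-t^-$ is known almost exactly and is only of order $\epsilon^{-1}$. Either the bound is very loose, or nearly everything learnt may later be unlearnt. We ask how large the *turnover* $(t^+ +t^-)/(t^+-t^-)$ can be, and how many patterns it takes to make it large.

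The MPU algorithm performs dual coordinate descent with integer steps, and is related to the Support Vector Machine solver of Hsieh et al. (2008). Results on such methods do not answer our question. The linear rates of Luo & Tseng (1992), Wang & Lin (2014) and Gladin & Ibodova (2026) require the coordinates to be visited regularly, and their constants depend on the instance. The closest work allowing arbitrary orders is that of Güntürk & Thao (2023), extended to polyhedral cones by Bauschke & Tung (2026). They show that trajectories of relaxed projections have finite length, but the bounds depend on the angles between the constraints. Length bounds depending on the dimension alone are known for gradient flows of convex functions (Manselli & Pucci, 1991; Gupta et al., 2021). To our knowledge, the best bound for the MPU algorithm that is uniform over datasets and orders has remained $O(\epsilon^{-2})$, even for a fixed number of patterns.

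We find that the turnover stays bounded on three patterns and can reach $\epsilon^{-1/2}$ on four. Each further pattern halves the distance of the exponent from 1, and our upper and lower bounds agree up to constant factors. In particular, coordinate descent in an arbitrary order admits no analogue of the Manselli–Pucci theorem in four or more variables.

Section 2 recalls the algorithm and represents its runs as continuous paths. The two bounds are proved in Section 3. Section 4 discusses their bearing on implementation and Section 5 concludes.

## 2. Runs of the Algorithm as Descent Paths

Let $y_1,\dots,y_N$ be the non-zero patterns, augmented and multiplied by their labels. Let $R$ and $R_{\min}$ be their largest and smallest norms. The algorithm maintains integer counters $I_k$, initially zero, and the weight vector $a=\sum_kI_ky_k$. Its parameters are a threshold $b>0$, a gap $\delta b>R^2$ and a cap $I\le\infty$ on the counters. A presented pattern $y_k$ is

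- *learnt* ($I_k\leftarrow I_k+1$) if $a\cdot y_k\le b$ and $I_k<I$,
- *unlearnt* ($I_k\leftarrow I_k-1$) if $a\cdot y_k\ge b+\delta b$ and $I_k>0$.

A *run* is the sequence of updates produced by some order of presentation, and $t=t^++t^-$ is its length. We write

$$\epsilon=\delta b/b,\qquad \beta=b+\delta b/2,\qquad \theta=2^{3-N}.$$

In the hard margin case $I=\infty$ we assume that $\gamma=\max_{\|u\|=1}\min_k u\cdot y_k$ is positive.

We use three facts from (Panagiotakopoulos & Tsampouka, 2010). First, at all times

$$\sum_kI_k=t^+-t^-\le K,\qquad K=\begin{cases}(R^2+2b)/\gamma^2,& I=\infty\\ NI,& I<\infty.\end{cases}\tag{1}$$

Second, all runs are finite, with $t=O(K/\epsilon)$ when $3R^2\le\delta b\le b$. Third, if $I=\infty$ and no further update is possible, the margin exceeds $\gamma/(1+\epsilon)$ and

$$t^+-t^->(1+\epsilon)^{-1}b/\gamma^2.\tag{2}$$

For the upper bound we pass to continuous time. Fix unit vectors $u_1,\dots,u_N$ with Gram matrix $Q$, and real numbers $c_1,\dots,c_N$. For $\alpha\in\mathbb R^N$ put

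$$w=\sum_k\alpha_ku_k,\qquad g_k=u_k\cdot w-c_k.$$

The $g_k$ are the partial derivatives of $\frac12\|w\|^2-c\cdot\alpha$. For $0<\kappa\le1$, a *$\kappa$-path* is a polygonal curve $\alpha(s)$, $0\le s\le L$, of $\ell_1$-diameter at most 1 with the following property. On each of its finitely many segments a single coordinate $k$, called *active*, moves with velocity $-\operatorname{sign}g_k$, and $|g_k|\ge\kappa$ throughout the segment. We denote by $G(s)$ the value of $|g_k|$ for the active $k$. The integral of $G$ over a set of times is its *energy*.

Suppose that $\delta b>2R^2$. Interpolate a run linearly and set

$$u_k=\frac{y_k}{\|y_k\|},\qquad\alpha_k=\frac{\|y_k\|I_k}{2RK},\qquad g_k=\frac{a\cdot y_k-\beta}{2RK\|y_k\|}.$$

During an update with $y_k$, the quantity $a\cdot y_k-\beta$ keeps its sign and has modulus at least $\delta b/2-R^2$. By (1) we therefore obtain a $\kappa$-path with

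$$\kappa=\min\Big\{1,\frac{\delta b-2R^2}{4R^2K}\Big\},\qquad t\le\frac{2RK}{R_{\min}}L.\tag{3}$$

## 3. Theoretical Analysis

We begin with the lower bound. Its training set depends on $b$ and $\delta b$.

**Theorem 1** *Let $N\ge3$, $\delta b>R^2$ and $(N\epsilon)^\theta\le2^{-10}$. There are $N$ patterns in the plane, with largest norm $R$, $R_{\min}\ge3R/4$ and $\gamma\ge R/2$, and a run on them with*

$$t\ge2^{16-8N}\,\frac b{R^2}\,\epsilon^{\theta-1}.\tag{4}$$

*The run is valid for $I=\infty$ and for every $I\ge b/R^2+1$.*

**Proof** By scaling we take $R=1$. Put $n=N-2$, $h=\delta b/2$ and $A=\lfloor b/n\rfloor\ge b/(2n)$, and define

$$m_n=\lceil4h\rceil,\qquad m_j=\big\lceil7\sqrt{Am_{j+1}}\,\big\rceil\quad(1\le j<n).$$

Let $\varrho=m_n/(64A)\le n\epsilon$. From $m_j\le8\sqrt{Am_{j+1}}$ and the hypothesis we get

$$m_j\le64A\varrho^{2^{j-n}}\le A/16.\tag{5}$$

It follows also that $m_1\ge\dots\ge m_n\ge4h$.

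Let $e_0,e_1$ be an orthonormal basis, whose indices we read modulo 2. The patterns are $e_0$, $e_1$ and

$$p_j=(1-\eta_j-2m_j/\beta)\,e_j+\eta_j\,e_{j-1}\qquad(1\le j\le n),$$

where $\eta_1=0$ and $\eta_{j+1}=m_j/(4A)$. By (5) the two components of $p_j$ are non-negative, their sum lies in $[7/8,1]$, and $p_j\cdot e_j\ge3/4$. This gives the stated bounds on the norms and on $\gamma$.

Write $x=a-\beta(e_0+e_1)$ and $x_j=x\cdot e_j$. Then

$$a\cdot e_j-\beta=x_j,\qquad a\cdot p_j-\beta=x\cdot p_j-2m_j.\tag{6}$$

Learning a pattern requires its quantity in (6) to be at most $-h$, and unlearning requires it to be at least $h$.

Let Centre($j$) present $e_j$ until it causes no update. The counter of each $p_i$ will never exceed $A$, so the $p_i$ together contribute at most $b$ to $a\cdot e_j$. The counter of $e_j$ is therefore positive whenever $x_j\ge h$. Since $2h>1$, Centre($j$) ends with $|x_j|<h$, and it leaves $x_{j-1}$ unchanged. We call a state *centred* if $|x_0|,|x_1|<h$. The run consists of Centre(0), Centre(1) and Fill(1).

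**Algorithm 1** The order of presentation Fill($j$)

```
repeat floor(A / m_j) times
    if j < n then Fill(j+1)
    learn p_j, m_j times in succession
    while j < n and the counter of p_{j+1} is positive do
        Centre(j+1)
        unlearn p_{j+1} once
    Centre(0); Centre(1)
```

Suppose Fill($j$) starts in a centred state in which the counters of $p_j,\dots,p_n$ vanish. We show by downward induction on $j$ that all its updates are legitimate. It then ends in a centred state, with the counter of $p_j$ in $[A/2,A]$ and those of $p_{j+1},\dots,p_n$ equal to zero.

Each block of learning steps starts in a centred state. After $i<m_j$ steps of the block,

$$x\cdot p_j-2m_j\le h+i-2m_j\le-h,$$

so the block can be completed. At its end $x_j\ge-h+3m_j/4\ge m_j/2$. The while loop lowers $x_j$ by at most $A\eta_{j+1}=m_j/4$ in total. Hence, after each call of Centre($j+1$) in that loop,

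$$x\cdot p_{j+1}-2m_{j+1}\ge-h+\frac{m_j^2}{16A}-2m_{j+1}\ge m_{j+1}-h\ge h,$$

and $p_{j+1}$ can be unlearnt. This completes the induction. All components are non-negative, so $e_j$ is learnt only when its counter is at most $b$. As $A\le b$, a cap $I\ge b+1$ never interferes.

By (5), the number of times $p_n$ is learnt is at least

$$\frac A2\prod_{j<n}\frac A{2m_j}\ge\frac b{4n}128^{1-n}\varrho^{\theta-1}\ge\frac{b\,\epsilon^{\theta-1}}{4n^2\,128^{n-1}}\ge256^{-n}b\,\epsilon^{\theta-1}.\qquad\square$$

**Remark 1** For small $\epsilon$, take the largest $N$ allowed by Theorem 1. Then $2^N=O(\log(1/\epsilon))$ and $\epsilon^\theta$ is bounded below, so that $t=\Omega\big(bR^{-2}\epsilon^{-1}\log^{-8}(1/\epsilon)\big)$. The original bound on the number of updates is thus tight up to logarithms, and $O(\log\log(1/\epsilon))$ patterns in the plane suffice to show it.

We now prove that no training set and no order yield a larger exponent.

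**Theorem 2** *For each $N\ge3$ there is a constant $C_N$ such that every $\kappa$-path in $\mathbb R^N$ has length*

$$L\le C_N\,\kappa^{\theta-1}.\tag{7}$$

*Consequently, if $\delta b>2R^2$, every run on $N$ patterns satisfies*

$$t\le2C_N\frac R{R_{\min}}K\Big(1+\frac{4R^2K}{\delta b-2R^2}\Big)^{1-\theta}.\tag{8}$$

The proof uses five lemmas. Lemmas 1–3 show that each index with a large $|g_k|$ can at most halve the exponent in a bound on the energy available to the others. Lemma 4 shows that three indices on their own travel only a bounded distance, which accounts for the number 3 in $\theta$. Lemma 5 joins the two parts. Throughout, $C$ denotes positive constants depending on $N$ alone.

We may assume that

$$Q\succeq\kappa\,\mathrm{Id},\qquad|g_k|\le3\ \text{ along the path for all }k.\tag{9}$$

Indeed, translate so that $\alpha(0)=0$. Replace $u_k$ by $\sqrt{1-\kappa/2}\,u_k+\sqrt{\kappa/2}\,u_k'$, with new orthonormal directions $u_k'$. This changes $g_k$ by $\frac\kappa2(\alpha-Q\alpha)_k$, which has modulus at most $\kappa/2$. Renaming $\kappa/2$ as $\kappa$ gives the first condition. Next, each $g_k$ varies by at most 1 along the path. If $|g_k(0)|>2$ we may therefore shift $c_k$ so that $g_k(0)$ has modulus 2 and the same sign.

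For a set $S$ of indices and a time interval $J$, the *$S$-energy* is the energy of the times in $J$ at which an index of $S$ is active. The remaining times of $J$ are called *outside times*.

**Lemma 1** *Let the outside times in $J=[s_0,s_1]$ have measure at most $P$, and let $|g_k(s_0)|\le v$ for $k\in S$. Then $\|w(s)-w(s_0)\|\le\sqrt{2v}+P$ on $J$, and the $S$-energy is at most*

$$\Big|\sum_{k\in S}g_k(s_0)\big(\alpha_k(s_1)-\alpha_k(s_0)\big)\Big|+P(\sqrt{2v}+P).\tag{10}$$

*The first term of (10) is at most $v$.*

**Proof** Consider

$$F(s)=\sum_{k\in S}g_k(s_0)\big(\alpha_k(s)-\alpha_k(s_0)\big)+\tfrac12\|w(s)-w(s_0)\|^2.$$

The sum has modulus at most $v$, because the path has diameter at most 1. When an index of $S$ is active, $F'=-G$. At outside times,

$$F'\le\|w(s)-w(s_0)\|\le\sqrt{2(F+v)}.$$

Thus $\sqrt{2(F+v)}$ starts at $\sqrt{2v}$ and increases by at most $P$, which proves the first claim. The $S$-energy equals $-F(s_1)$ plus the integral of $F'$ over the outside times, which gives (10). □

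The next lemma is a perturbed quadratic version of the talweg estimate for gradient trajectories (D'Acunto & Kurdyka, 2006).

**Lemma 2** *Let the outside times in $J$ have measure at most $\sqrt\kappa$, and put $M=\max_{k\in S}|g_k|$. The integral of $G/M$ over the times in $J$ at which an index of $S$ is active is at most $C$.*

**Proof** For $v=2\kappa,4\kappa,\dots$, let $W_v$ be the $S$-energy between the first time $s_0$ and the last time $s_1$ in $J$ at which $M\le v$. Put $W_v=0$ if there is no such time. The integral is at most $2\sum_vW_v/v$. We bound $W_v$ by (10). The second term is at most $3\sqrt{\kappa v}$ and contributes a constant to the sum.

Expand the first term in an orthonormal eigenbasis of $(Q_{kl})_{k,l\in S}$. For an eigenvector $\omega$ with eigenvalue $\lambda\ge\kappa$, put $\hat g=\sum_S\omega_kg_k$ and $\hat\alpha=\sum_S\omega_k\alpha_k$. Since $\|\sum_S\omega_ku_k\|=\sqrt\lambda$, the increments between any two times of $J$ obey

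$$|\Delta\hat g-\lambda\Delta\hat\alpha|\le\sqrt{\lambda\kappa}.$$

Therefore $\hat g$ varies by at most $2\lambda$ on $J$. Moreover, between $s_0$ and $s_1$,

$$|\Delta\hat\alpha|\le\min\big\{1,(Cv+\sqrt{\lambda\kappa})/\lambda\big\}\le C\min\{1,\sqrt{v/\lambda}\}.$$

With $\mu=\max_J|\hat g|$, the contribution of $\omega$ to $W_v/v$ is at most

$$C\min\{1,\mu/v\}\min\{1,\sqrt{v/\lambda}\}.$$

If $\mu\le4\lambda$, these terms decay geometrically on both sides of $v=\lambda$. If $\mu>4\lambda$, then $|\hat g|\ge\mu/2$ on $J$, so only values $v\ge\mu/C$ occur. In both cases the sum over $v$ is at most $C$. □

Let $M_1\ge\dots\ge M_N$ be the numbers $|g_k|$ in decreasing order. Put $H_j=\max\{G,M_j\}$ and define

$$E_j(v)=\int_{H_j\le v}G\,ds,\qquad\Lambda_j(v)=\int_{H_j\ge v}\frac G{H_j}\,ds.$$

We shall twice cover a closed set of times by *windows*. Each window starts at the first point of the set that does not precede the end of the previous window. It ends according to a stated rule, or at time $L$.

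**Lemma 3** *For $1\le j\le N$ and $v>0$,*

$$E_j(v)\le Cv^{2^{1-j}},\qquad\Lambda_j(v)\le Cv^{2^{1-j}-1}.\tag{11}$$

**Proof** For $j=1$ we have $H_1=M_1$. Take $S=\{1,\dots,N\}$. Lemma 1, applied between the first and last times at which $M_1\le v$, gives $E_1(v)\le v$. Lemma 2 gives $\Lambda_1(v)\le C$.

Assume (11) for some $j<N$. By (9) it suffices to bound $E_{j+1}(v)$ for $v\le3$. The times with $H_{j+1}\le v$ and $M_j\le10\sqrt v$ have energy at most $E_j(10\sqrt v)$.

Cover the set $\{M_{j+1}\le v,\ M_j\ge10\sqrt v\}$ by windows. In each window let $S$ consist of the $N-j$ indices with $|g_k|\le v$ at its start. End the window when its outside times reach measure $\sqrt v$. By Lemma 1 its $S$-energy is at most $4v$, and no $g_k$ moves more than $3\sqrt v$ from its initial value.

Throughout the window, then, $|g_k|\le5\sqrt v$ on $S$ and $|g_k|\ge7\sqrt v$ off $S$. At outside times we have $G=H_j\ge7\sqrt v>v$. These times contribute nothing to $E_{j+1}(v)$, and in every window but the last they contribute $\sqrt v$ to $\Lambda_j(\sqrt v)$. Hence

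$$E_{j+1}(v)\le E_j(10\sqrt v)+4v\Big(1+\frac{\Lambda_j(\sqrt v)}{\sqrt v}\Big)\le Cv^{2^{-j}}.$$

Finally,

$$\Lambda_{j+1}(v)\le\sum_{i\ge1}\frac{E_{j+1}(2^iv)}{2^{i-1}v}\le Cv^{2^{-j}-1}.\qquad\square$$

**Lemma 4** *If $|S|=3$ and the outside times in $J$ have measure at most $\sqrt\kappa$, then $J$ has length at most $C$.*

**Proof** Call a subset of $J$ *short* if its measure is at most $C$. The functions below are continuous and piecewise linear, and we disregard finitely many times. We use repeatedly the following observation. If a function has oscillation at most $C$ and total increase at most $C$, then the times at which its derivative is at most $-1/8$ form a short set.

*Step 1: reduction to zigzags.* Let $m_1\ge m_2\ge m_3$ be the values $|g_l|$, $l\in S$. They are 1-Lipschitz in time. By Lemma 2, the outside times and the times with $G\ge m_1/4$ form a short set. Consider

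$$\Phi_1=m_3+\min\{m_2,m_1/4\}$$

at any other time, with $p$ the active index. If $m_2>m_1/4$, then $|g_p|=m_3<m_2$ and $\Phi_1'\le-3/4$. Otherwise $\Phi_1=|g_p|+|g_q|$, where $p,q$ carry the two smallest values. Then $\Phi_1'\le-1$ unless $Q_{pq}g_pg_q<0$, in which case $\Phi_1'=-(1-|Q_{pq}|)\le0$.

Writing $S=\{p,q,k\}$, call a time a *zigzag time of $\{p,q\}$* if $p$ or $q$ is active and

$$|g_p|,|g_q|\le|g_k|/4,\qquad Q_{pq}g_pg_q<0.\tag{12}$$

The observation applied to $\Phi_1$ shows that the times which are not zigzag times of any pair form a short set.

*Step 2: all pairs but one.* For distinct $i,j\in S$ choose $\sigma_{ij}=\pm1$ with $\sigma_{ij}Q_{ij}\ge0$, and put $d_{ij}=u_i-\sigma_{ij}u_j$. Then $\|d_{ij}\|^2=2(1-|Q_{ij}|)$. Let $D=\max\|d_{ij}\|$, so that $\sqrt\kappa\le D\le\sqrt2$. Each $u_l$ with $l\in S$ lies within $D$ of $\pm u_i$, whence $|d_{ij}\cdot u_l|\le3D^2/2$. Consequently

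$$\Phi_2=D^{-2}\min_{i\ne j}|g_i-\sigma_{ij}g_j|$$

has slope at most $3/2$ in modulus when an index of $S$ is active, and at most $\kappa^{-1/2}$ at outside times. As the path has diameter at most 1, its oscillation is at most $3/2+1$.

At a zigzag time of $\{p,q\}$, (12) shows that the minimum is attained by this pair alone and equals $|g_p|+|g_q|$. Thus $\Phi_2'=-\|d_{pq}\|^2/(2D^2)\le0$. So $\Phi_2$ has total increase at most $C$, and the zigzag times of every pair with $\|d_{ij}\|\ge D/2$ are short.

By the triangle inequality at most one pair has $\|d_{ij}\|<D/2$. If there is none, we are done. Otherwise call it $\{p,q\}$, let $k$ be the third index, and note that $|Q_{pq}|>3/4$. All times other than the zigzag times of $\{p,q\}$ now form a short set. In particular, so do the times at which $k$ is active.

*Step 3: the remaining pair.* We may reverse the signs of any triple $(u_l,\alpha_l,c_l)$. In a suitable orthonormal basis of the span of the three vectors we then have

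$$u_q=(1,0,0),\qquad u_p=(\lambda,\eta,0),\qquad u_k=(\mu,\tau,\nu),$$

with $\lambda>3/4$, $\mu\ge0$, $\nu>0$ and, by (9), $\eta\ge\sqrt\kappa$. Let $x=(x_1,x_2,x_3)=\sum_{l\in S}z_lu_l$ be the vector with $g_l=u_l\cdot x$ for $l\in S$, and put $T=-\tau z_k/\eta$. Then

$$x_2=\eta(z_p-T),\qquad g_p=\lambda g_q+\eta x_2,\qquad g_k=\mu g_q+\tau x_2+\nu^2z_k.\tag{13}$$

When $l\in S$ is active, $z_l$ moves as $\alpha_l$ does and the other two coefficients stay fixed. At outside times $\|x'\|\le1$, so $|z_p'|\le\kappa^{-1/2}$ by (9) and $|T'|\le2\kappa^{-1/2}$ by (13). Hence $z_p$ stays in the interior of a closed interval $Z$ of length 3. With $\pi$ the nearest-point map onto $Z$, define

$$\Phi_3=|z_p-\pi(T)|+|\pi(T)-\pi(0)|\le6.$$

At a zigzag time of $\{p,q\}$ with $p$ active, $\eta^2(z_p-T)=g_p-\lambda g_q$ has the sign of $g_p$. So $z_p$ moves towards $T$ and $\Phi_3'=-1$.

We claim that $\Phi_3$ has total increase at most $C$. Outside times contribute at most 5, and $q$ contributes nothing. The index $p$ contributes at unit rate on a short set, and $k$ at rate at most $2|\tau|/\eta$ on a short set. It remains to treat $k$ when $|\tau|>4\eta$.

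Let $s_*$ be the first zero of $g_k$ in $J$, or the end of $J$ if there is none. Before $s_*$ the index $k$ moves $T$ in one direction only, and outside times move it by at most 2 in total. So $\pi(T)$ has variation at most 7 there.

Now suppose that $k$ is active after $s_*$ and $\Phi_3'>0$. Then $T$ lies in the interior of $Z$ and outside the segment joining $z_p$ to $\pi(0)$, and it moves away from that segment. It follows that $T(T-z_p)>0$ and that $|T|$ increases. Equivalently,

$$\tau x_2z_k>0,\qquad z_kg_k<0.$$

By (13), $\mu g_q=g_k-\tau x_2-\nu^2z_k$ is then a sum of three terms with the sign of $g_k$. So $g_q$ has that sign, and $|g_q|\ge|g_k|+4\eta|x_2|$. By (13) again, $g_p$ has the same sign and $|g_p|\ge|g_q|/2$.

Define $\Phi_4=\min\{|g_k|,3|g_p|,3|g_q|\}$ when $g_k,g_p,g_q$ have a common sign, and $\Phi_4=0$ otherwise. At the times just considered, $\Phi_4=|g_k|$ and $\Phi_4'=-1$. All inner products among $u_p,u_q,u_k$ are at least $-\eta$. Hence $\Phi_4'\le3\eta$ when the signs agree and an index of $S$ is active. Such times are not zigzag times of $\{p,q\}$, so they are short. Outside times raise $\Phi_4$ by at most $3\sqrt\kappa\le3\eta$.

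Since $\Phi_4(s_*)=0$ and $\Phi_4\ge0$, the times after $s_*$ at which $k$ raises $\Phi_3$ have measure at most $C\eta$. They raise it at rate at most $2/\eta$, which proves the claim.

The observation applied to $\Phi_3$ now shows that $p$ is active on a short set. Finally, $|g_q|\le3$ falls at unit rate when $q$ is active and rises at most at unit rate otherwise. So $q$ too is active on a short set. □

Our last tool rests on the following theorem of Kirchheim, Kopecká & Müller (2011). *For all $m$ and $d$ there is a constant $c(m,d)$ with this property. Given any $m$ linear subspaces of $\mathbb R^d$, let $z_0$ lie in one of them and let each $z_{i+1}$ be the orthogonal projection of $z_i$ onto one of them. Then, for all $n$,*

$$\|z_n-z_0\|^2\le c(m,d)\big(\|z_0\|^2-\|z_n\|^2\big).\tag{14}$$

**Lemma 5** *On any interval $[s_0,s_1]$ of a $\kappa$-path with linearly independent $u_k$,*

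$$\|w(s_1)-w(s_0)\|^2\le C\int_{s_0}^{s_1}G\,ds.$$

**Proof** Let $V$ be the span of the $u_k$ and let $x\in V$ satisfy $g_k=u_k\cdot x$ for all $k$. Then $x-w$ is constant and $(\|x\|^2)'=-2G$. Each segment maps $x$ to $x-\rho(u_k\cdot x)u_k$ for some $0\le\rho<1$.

We imitate this map by projections onto slightly tilted subspaces, a device found in (Kopecká & Paszkiewicz, 2017). Adjoin a unit vector $e\perp V$, and let $V_k$ be the hyperplane of $V\oplus\mathbb Re$ normal to $\sqrt\zeta\,u_k+\sqrt{1-\zeta}\,e$. Projecting onto $V_k$ and back onto $V$, $i$ times over, realises $\rho=1-(1-\zeta)^i$. These values approximate every $\rho$ to within $\zeta$. Apply (14) to $V,V_1,\dots,V_N$, with $m=d=N+1$, and let $\zeta\to0$. □

**Proof of Theorem 2** For $N=3$, (7) is Lemma 4. Let $N\ge4$ and $j=N-3$.

Consider first the times with $M_j\le2\sqrt\kappa$. Those with $G\le2\sqrt\kappa$ have measure at most $E_j(2\sqrt\kappa)/\kappa$. At the others $G=H_j$, so they have measure at most $\Lambda_j(\sqrt\kappa)$.

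Cover the set $\{M_j\ge2\sqrt\kappa\}$ by windows. For a window starting at $s_0$, put $v=M_j(s_0)$ and let $S$ consist of three indices with the smallest $|g_k(s_0)|$. End the window as soon as its outside times reach measure $\sqrt\kappa$ or $\|w(s)-w(s_0)\|$ reaches $v/2$. By Lemma 4 its length is at most $C$.

Within the window no $g_k$ moves more than $v/2$ from its initial value. Therefore:

- $H_j\ge v/2\ge\sqrt\kappa$ throughout;
- $H_j\le3v/2$ when an index of $S$ is active;
- $G/H_j\ge1/3$ at outside times.

A window ended by the first rule thus contributes at least $\sqrt\kappa/3$ to $\Lambda_j(\sqrt\kappa)$.

For a window ended by the second rule, shift each $c_k$ with $k\notin S$ so that $g_k(s_0)$ keeps its sign and has modulus $v$. The modified values $|g_k|$ stay in $[v/2,3v/2]$, so the window is still a $\kappa$-path. By the inequalities above, its modified function $\tilde G$ is at most $\frac92v\,G/H_j$, where $G$ and $H_j$ are the original functions. Lemma 5 gives

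$$v^2/4\le Cv\int_{\text{window}}\frac G{H_j}\,ds.$$

Such a window therefore contributes at least $v/C\ge\sqrt\kappa/C$ to $\Lambda_j(\sqrt\kappa)$.

Hence there are at most $1+C\Lambda_j(\sqrt\kappa)/\sqrt\kappa$ windows. By (11),

$$L\le\frac{E_j(2\sqrt\kappa)}\kappa+\Lambda_j(\sqrt\kappa)+C\Big(1+\frac{\Lambda_j(\sqrt\kappa)}{\sqrt\kappa}\Big)\le C\kappa^{2^{-j}-1}.$$

Since $2^{-j}=\theta$, this is (7). Then (8) follows from (3). □

**Remark 2** Let $I=\infty$ and $3R^2\le\delta b\le b$. Since $R_{\min}\ge\gamma$, (1), (2) and (8) bound the turnover at convergence by

$$\frac{t^++t^-}{t^+-t^-}\le C\,(R/\gamma)^3\,\epsilon^{-(1-2^{3-N})}.$$

The run of Theorem 1, continued to convergence, has $t^+-t^-\le12b/R^2$. Its turnover is therefore at least $2^{-8N}\epsilon^{-(1-2^{3-N})}$. In particular, take $\delta b=3R^2$, the value used in the original experiments, and consider training sets with $R/\gamma\le\Gamma$. For fixed $N\ge3$ and $\Gamma\ge2$, the worst-case number of updates as $\epsilon\to0$ is

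$$\Theta\big(\epsilon^{-(2-2^{3-N})}\big).\tag{15}$$

It follows that the exponent in (7) is also the best possible.

**Remark 3** In the soft margin case $K=NC_{\rm p}b$, where $C_{\rm p}=I/b$ is the penalty parameter. Fix $N\ge3$ and $C_{\rm p}R^2\ge2$, take $\delta b=3R^2$, and consider training sets with $R/R_{\min}\le\Gamma$. Then (4) and (8) again give (15), with no assumption of separability.

## 4. Implementation

Active sets, permutations and multiple updates all produce runs in our sense, so Theorem 2 covers the published implementation. The order used in Theorem 1 dwells on nested subsets of the data while other violated patterns wait. A standard greedy argument shows that such waiting is essential.

Let $\delta b\ge3R^2$, and suppose each epoch presents every pattern exactly once. Put $f=\frac12\|a\|^2-\beta\sum_kI_k$ and let $f^*$ be its final value. An update with $y_k$ lowers $f$ by at least $\frac23|a\cdot y_k-\beta|\ge\delta b/3\ge R^2$.

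At the start of an epoch that contains an update, let $v$ be the largest $|a\cdot y_k-\beta|$ among the patterns that can be updated. Convexity and (1) give $f-f^*\le2Kv$. The epoch lowers $f$ by at least $v/3$. This is clear if $v\le\delta b$, or if the epoch contains at least $v/(2R^2)$ updates. Otherwise the maximising pattern still has $|a\cdot y_k-\beta|\ge v/2$, with unchanged sign, when its turn comes, and it is updated.

Each such epoch thus multiplies $f-f^*$ by at most $1-1/(6K)$. Initially $f-f^*\le\beta K$, so

$$t\le N\big(1+6K\ln(3\beta K/\delta b)\big).$$

Plain sweeps therefore have a turnover at most logarithmic in $1/\epsilon$. Although every order converges, from four patterns onwards the choice of order can cost a power of $1/\epsilon$. This supports limiting the number of passes over an active set. These are worst-case statements, and we make no claim about typical datasets.

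## 5. Conclusions

For every fixed number $N\ge3$ of patterns we determined, up to constant factors, how much of its own work the MPU algorithm can undo. The same exponent governs the length of arbitrarily ordered coordinate descent paths on convex quadratics in $N$ variables. Two matters remain open. The upper bound requires $\delta b>2R^2$, whereas the algorithm and the lower bound need only $\delta b>R^2$. Also, we have not determined how the constant $C_N$ grows with $N$.
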